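# The Least Rényi Leakage of a Sum of Codewords and the Best Exponent of Random Linear Hashing at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*—The real sum of two independent points of a nested lattice codebook reveals at most 1 bit per channel use about either point. He and Yener carried this bound over to the Rényi and min entropies and obtained exponentially small leakage by hashing. We determine how far these results can be improved when the codebook is chosen freely, in the limit where first the block length and then the SNR tend to infinity. Let the sender and the jammer use the same input distribution, discrete or not, carrying $r$ degrees of freedom. We prove that the least leakage of Rényi order $\alpha\in[1,\infty]$ is $rc_\alpha$ bits per channel use, with $c_\alpha$ in closed form. The Shannon, collision and min entropy values are $1/2$, $0.6226\ldots$ and $1$. The result holds for every fixed noise variance at the eavesdropper and extends to $K$ users. For uniformly used codebooks and a noiseless eavesdropper, we also find the best exponent, over all codebooks, of the leakage averaged over linear hash functions. Nested lattice codes attain both optima.

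## I. INTRODUCTION

In cooperative jamming, a helper hides a codeword by adding a codeword of its own. Over a finite group this is a one-time pad. Over the reals the sum leaks information, which the sender must remove by giving up rate.

For nested lattice codes, the representation theorem of He and Yener bounds this leakage by 1 bit per channel use [2]. In [1], they extended the bound to the Rényi and min entropies. They then showed that a random linear hash of a single lattice point leaks exponentially little, provided that more than 1 bit per dimension is given up. The secure degree of freedom of their channel has since been found for almost all gains [3]. Here we ask about the method itself. Can another codebook lose less in these entropy measures, and how large an exponent can the hashing step deliver?

Better constructions are known. Integer lattices leak less than 0.8 bit in Shannon entropy [2], and good nested lattices approach $1/2$ bit at high SNR [4]. Nonuniform inputs [5] and linear codes [6] have also been studied. The secrecy rate converse quoted in [4] limits the equivocation, so at high SNR it constrains the leakage only of codes within half a bit of capacity. Exponents for hashing and random coding are known for a given source or input distribution [7], [8]. We know of no earlier sharp bound for arbitrary codebooks at orders $1<\alpha<\infty$, and no optimization of the hashing exponent over codebooks.

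There are two natural sources for such a bound. The first is the discrete entropy power inequality. Tao's inequality [9] and its extension in [10] give half a bit in total, rather than per dimension. The gain $d/2$ on $\mathbb Z^d$ is known in fixed dimension under regularity assumptions [11]; see also [12]. The weak polynomial Freiman–Ruzsa theorem [13] relates doubling to dimension in general, but only up to a constant factor. The second source is the theory for densities, where rearrangement [14] and Gaussian comparison [15] give sharp constants at every order. A codebook has no density, however, and after smoothing it may still fill a negligible part of the space.

We pass from the discrete problem to the continuous one by a random projection to slightly fewer than $rN$ of the $N$ dimensions. The projected input is smooth at some scale. At that scale we correlate the users, and we lift the resulting coupling back to the codewords. For two users with the same input, this gives the least high-SNR leakage per degree of freedom:

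$$c_\alpha=\frac12+\frac{\alpha\log\alpha+(\alpha+1)\log\frac{2}{\alpha+1}}{2(\alpha-1)}.$$

The same coupling settles the hashing problem. Suppose that codewords are uniform, the eavesdropper is noiseless, and $\delta\ge1/2$ bits per degree of freedom are given up. At high SNR, the best exponent of the average leakage, per degree of freedom, is

$$E(\delta)=\delta-1-\tfrac12\log(1-2^{-2\delta}).\tag{1}$$

Several tools are borrowed. The projection estimate is an entropy form of the energy method for Marstrand's theorem [16], and averaging over scales is in the spirit of [17]. The inequality for correlated densities is a case of [15], which we prove by Rioul's transport argument [18]. Deducing the size of a set from sums that mostly fall in it follows [19].

Section II collects facts on leakage measures, and Section III treats nested lattice codes. Section IV formulates the problem and Section V states the results. They are proved in Sections VI and VII. Section VIII concludes.

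## II. INFORMATION THEORETIC MEASURES OF LEAKAGE

Logarithms are to base 2. The letter $Z$ denotes an independent standard Gaussian vector of the appropriate dimension, and $\varphi_t$ is the density of $\sqrt t Z$.

*Definition 1:* Let $Y$ have conditional density, or mass function, $w(y|v)$ given $V=v$. For $1<\alpha<\infty$, Sibson's information is

$$I_\alpha(V;Y)=\inf_f\frac1{\alpha-1}\log \mathbb E\Big(\frac{w(Y|V)}{f(Y)}\Big)^{\alpha-1}=\frac{\alpha}{\alpha-1}\log\int\big(\mathbb E\,w(y|V)^\alpha\big)^{1/\alpha}dy,$$

where $f$ ranges over output densities. We put $I_1=I$ and $I_\infty=\lim_{\alpha\to\infty}I_\alpha$.

This quantity is nondecreasing in $\alpha$, is additive over independent copies, and obeys the data processing inequality [20]. For uniform $V$ it is the decrease from the Rényi entropy of $V$ to Arimoto's conditional Rényi entropy.

Suppose that $X_1,\dots,X_K$ are independent and uniform on sets $C_1,\dots,C_K$ of a common size $|C|$. Let $S=\sum_iX_i$ and $V=(X_1,\dots,X_{K-1})$. Given $S=s$, the vector $V$ is uniform on $|C|^K\Pr(S=s)$ values. Hence the three entropies in [1, Corollary 1] all decrease by

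$$\ell(s)=-\log\big(|C|\Pr(S=s)\big).$$

Definition 1 then gives

$$I_\alpha(V;S)=\frac{\alpha}{\alpha-1}\log\mathbb E\,2^{(1-1/\alpha)\ell(S)}=H_{1/\alpha}(S)-\log|C|,\tag{2}$$

where $H_{1/\alpha}$ is the Rényi entropy of order $1/\alpha$.

A *coupling* of given random vectors is a joint law with the same marginals. We write $Q_0$ for the independent coupling.

*Lemma 1:* Let $X_1,\dots,X_{K-1},\tilde X_K$ be independent with finite second moments, and let $Y$ be their sum. Suppose that $\tilde X_K$ has a density of finite entropy. For $1<\alpha<\infty$ and every coupling $Q$ with $D(Q\|Q_0)<\infty$,

$$I_\alpha(V;Y)\ge h_Q(Y)-h(\tilde X_K)-\frac{D(Q\|Q_0)}{\alpha-1}.$$

The same holds for finitely supported vectors, with $H$ in place of $h$.

*Proof:* If $p$ is the density of $\tilde X_K$, then $w(Y|V)=p(\tilde X_K)$. The Donsker–Varadhan inequality gives, for every $f$,

$$\frac1{\alpha-1}\log\mathbb E_{Q_0}\Big(\frac{p(\tilde X_K)}{f(Y)}\Big)^{\alpha-1}\ge\mathbb E_Q\log\frac{p(\tilde X_K)}{f(Y)}-\frac{D(Q\|Q_0)}{\alpha-1}.$$

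Finally, $\mathbb E_Q\log p(\tilde X_K)=-h(\tilde X_K)$ and $-\mathbb E_Q\log f(Y)\ge h_Q(Y)$. ∎

For $0<a<K$, define

$$A(a)=\tfrac12\log(Ka),\qquad B(a)=-\tfrac12\log\Big[a\Big(\frac{K-a}{K-1}\Big)^{K-1}\Big].$$

The function $A-B/(\alpha-1)$ is concave and has its maximum at $a_\alpha=K\alpha/(\alpha+K-1)$. The maximum value is

$$c_\alpha=\frac12\log K+\frac{\alpha\log\alpha+(\alpha+K-1)\log\frac{K}{\alpha+K-1}}{2(\alpha-1)}.\tag{3}$$

By continuity we set $c_1=\frac12\log K$ and $c_\infty=\log K$.

*Lemma 2:* Let each of $U_1,\dots,U_K\in\mathbb R^k$ be the sum of a vector of finite second moment and an independent nondegenerate Gaussian vector. For $1\le a<K$, there is a coupling under which

$$h\Big(\sum_iU_i\Big)\ge\frac1K\sum_ih(U_i)+kA(a).\tag{4}$$

Under this coupling, its log-likelihood ratio against the independent coupling is a sum of $k$ i.i.d. variables. They have mean $B(a)$ and a finite variance depending only on $a$ and $K$.

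*Proof:* Let $\zeta,\eta_1,\dots,\eta_K$ be independent standard Gaussian vectors, and let $\bar\eta$ be the average of the $\eta_i$. Put

$$\omega_i=\sqrt{\tfrac{K-a}{K-1}}\,(\eta_i-\bar\eta),\qquad \xi_i=\sqrt{a/K}\,\zeta+\omega_i.$$

Each $\xi_i$ is standard Gaussian. In each coordinate, the covariance matrix of $(\xi_1,\dots,\xi_K)$ has eigenvalue $a$ once and eigenvalue $(K-a)/(K-1)$ with multiplicity $K-1$. Its Gaussian law therefore has divergence $B(a)$ from the standard one.

Let $T_i$ be the Knothe map from the standard Gaussian law to the law of $U_i$. The densities are Gaussian mixtures, so $T_i$ is a triangular diffeomorphism with positive diagonal derivatives. Set $U_i=T_i(\xi_i)$. Bijections preserve likelihood ratios, which proves the last claim.

Given $\omega$, the map $\zeta\mapsto\sum_iT_i(\xi_i)$ is triangular and injective. By the arithmetic–geometric mean inequality, its Jacobian is

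$$\prod_{l=1}^k\Big(\sqrt{a/K}\sum_i\partial_lT_{i,l}(\xi_i)\Big)\ge(Ka)^{k/2}\prod_i\big(\det DT_i(\xi_i)\big)^{1/K}.$$

Now use $h(\sum U_i)\ge h(\sum U_i|\omega)$ and $h(U_i)=h(\zeta)+\mathbb E\log\det DT_i(\xi_i)$. ∎

## III. NESTED LATTICE CODES

By [21], there are lattices $\Lambda\subset\mathbb R^d$ that are good both for covering and for Gaussian noise. After scaling, they have the following properties as $d\to\infty$:

- The covering radius $\varrho$ satisfies $\varrho^2=(2+o(1))d$.
- $\log\det\Lambda=\frac d2\log(2\pi e\varrho^2/d)+o(d)$.
- $Z$ lies in the Voronoi cell of $\Lambda$ with probability tending to 1.

For an integer $q\ge2$, let $C$ contain one shortest representative of each coset of $q\Lambda$ in $\Lambda$. This is a nested lattice codebook of size $q^d$, and its points have norm at most $q\varrho$. Put $\eta=\frac12\log(1+q^{-2})$.

*Lemma 3:* Let each $C_i$ be $C$ or $-C$, and let $Q_0$ be uniform on $\prod_iC_i$. For every law $Q$ on $\prod_iC_i$, there is $a\in(0,K)$ such that

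$$H_Q(S)-\log|C|\le d\,(A(a)+\eta)+o(d),\qquad D(Q\|Q_0)\ge d\,(B(a)-K\eta)-o(d).$$

The $o(d)$ terms do not depend on $Q$.

*Proof:* Let $J_1,\dots,J_K$ be independent and uniform on the Voronoi cell of $\Lambda$. They have mean zero and norm at most $\varrho$. Define $a\in(0,K)$ by

$$\tfrac1K\mathbb E_Q\|S\|^2+\varrho^2=a(q^2+1)\varrho^2.$$

Then $\mathbb E\|S+J_1\|^2\le Ka(q^2+1)\varrho^2$. Since $H_Q(S)=h(S+J_1)-\log\det\Lambda$, the Gaussian maximum entropy bound gives the first inequality.

Next, split $(X_i+J_i)_{i\le K}$ into its component along the diagonal, of dimension $d$, and the orthogonal component, of dimension $(K-1)d$. Their second moments are at most $a(q^2+1)\varrho^2$ and $(K-a)(q^2+1)\varrho^2$, respectively. The maximum entropy bound gives

$$H_Q(X_1,\dots,X_K)\le\tfrac{Kd}2\log(q^2+1)-dB(a)+o(d).$$

Subtracting this from $Kd\log q$ gives the second inequality. ∎

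## IV. CHANNEL MODEL AND PROBLEM FORMULATION

Fix $K\ge2$ and $\sigma\ge0$. The inputs $X_1,\dots,X_K\in\mathbb R^N$ are independent, and $X_K$ is the jamming signal. The eavesdropper observes

$$Y=X_1+\dots+X_K+\sigma Z_e,$$

where $Z_e$ is standard Gaussian. The leakage of order $\alpha$ is $L_\alpha=I_\alpha(V;Y)$, with $V=(X_1,\dots,X_{K-1})$. For $K=2$, this is the eavesdropper of [1, (26)], with the sign absorbed into $X_2$. The case $\sigma=0$ is the one analyzed in [1, (72)].

We require only that the inputs can carry information over a channel without interference. For $0<r\le1$ and power $P$, put

$$R=r\big(\tfrac12\log P-2\big).$$

The offset 2 lets one construction cover all $r$ and does not affect the degrees of freedom.

*Definition 2:* An *$(r,P)$ code* is a sequence of finite sets $C\subset\mathbb R^N$ with $\liminf\frac1N\log|C|\ge R$. For $X$ uniform on $C$, we require that $\mathbb E\|X\|^2\le NP$ and that $X$ can be decoded from $X+Z$ with vanishing error probability.

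*Definition 3:* An *$(r,P)$ input* is a sequence of random vectors $X\in\mathbb R^N$ with $\mathbb E\|X\|^2\le NP$ and

$$\Pr\Big(\log\frac{\varphi_1(Z)}{u(X+Z)}\le NR'\Big)\to0\quad\text{for every }R'<R,\tag{5}$$

where $u$ is the density of $X+Z$.

In both definitions, $N$ may run through any infinite set. A uniform codeword of an $(r,P)$ code is an $(r,P)$ input. Indeed, by [22, Theorem 4], the information density is at most $\log|C|-\gamma$ with probability at most $P_e+2^{-\gamma}$, where $P_e$ is the error probability. Fano's inequality also shows that $\log|C|=O(N)$.

We consider two settings.

- **Common input.** Each $X_i$ has the law of $X$ or of $-X$, for one $(r,P)$ input $X$. Any $\sigma>0$ is allowed, and $\sigma=0$ is allowed if $X$ is discrete.
- **Uniform codebooks.** The $X_i$ are uniform on $(r,P)$ codes $C_i$ of a common size $|C|$, and $\sigma=0$. The codes may differ, for example through fixed dithers.

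For the hashing problem, take $K=2$ and uniform codebooks, and fix $\Delta>0$. Label $C_1$ by any injection $v:C_1\to\mathbf{GF}(2)^m$. As in [1], let $F$ be a uniformly random $b\times m$ binary matrix, and set

$$W=Fv(X_1),\qquad b=\lfloor\log|C|-N\Delta\rfloor.\tag{6}$$

Thus $\Delta$ is the rate given up, and $I(W;S|F)$ is the leakage averaged over $F$.

## V. MAIN RESULTS

Write

$$\epsilon_P=c\sqrt{\frac{\log\log P}{\log P}}.$$

The constants $c$ and $P_0$ depend only on $K$ and $\sigma$.

*Theorem 1:* Let $P\ge P_0$, $0<r\le1$ and $1\le\alpha\le\infty$, and let $c_\alpha$ be given by (3).

1. In either setting, $\displaystyle\liminf_{N\to\infty}L_\alpha/N\ge rc_\alpha-\epsilon_P$.
2. There is a nested lattice $(r,P)$ code, the same for all $\alpha$, such that $\displaystyle\limsup_{N\to\infty}L_\alpha/N\le rc_\alpha+\epsilon_P$ when each user transmits uniformly from this code or from its negative.

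The lower bound also holds at every finite block length.

*Corollary 1:* Let $P\ge P_0$, $N\ge1$ and $\sigma>0$. Let $X\in\mathbb R^N$ be any random vector with $\mathbb E\|X\|^2\le NP$, and let each $X_i$ have the law of $X$ or $-X$. For $1\le\alpha\le\infty$,

$$L_\alpha\ge c_\alpha\,\frac{I(X;X+Z)}{\frac12\log(1+P)}-N\epsilon_P.$$

Define $E(\delta)$ by (1) for $\delta\ge1/2$, and put $E(\delta)=0$ for $\delta<1/2$.

*Theorem 2:* Let $K=2$ and $\sigma=0$. Fix $r$ and $\Delta$, and put $\delta=\Delta/r$. For all sufficiently large $P$, every pair of uniform codebooks and every labeling in (6) satisfy

$$\limsup_{N\to\infty}-\frac1N\log I(W;S|F)\le rE(\delta)+\epsilon_P.$$

For the code of Theorem 1, the corresponding $\liminf$ is at least $rE(\delta)-\epsilon_P$.

The next theorem applies to each individual hash function, linear or not.

*Theorem 3:* In the setting of Theorem 2, let $W$ be any function of $X_1$ that is uniform on at least $2^{-N\Delta}|C|$ values. For all sufficiently large $P$:

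1. If $\delta<1/2$, then $\liminf I(W;S)/N\ge r/2-\Delta-\epsilon_P>0$.
2. If $1/2\le\delta<1$, then
$$\limsup_{N\to\infty}-\frac1N\log I(W;S)\le r\bar E(\delta)+o(1),\qquad \bar E(\delta)=-\tfrac12\log\big(1-(2^{2\delta-1}-1)^2\big).$$
The $o(1)$ term tends to zero as $P\to\infty$ and does not depend on the codes or on $W$.

*Remark 1:* For $K=2$ and $r=1$, the least leakages are $c_1=1/2$, $c_2=3-\frac32\log3$ and $c_\infty=1$. The 1 bit of [1] is therefore unavoidable for average min entropy, and can be reduced at every finite order. By (2), uniform codebooks satisfy

$$|C_1+\dots+C_K|\ge|C|\,K^{rN}2^{-N\epsilon_P-o(N)}.$$

Hence, at $r=1$ and high SNR, no codebook improves the exponential order $K^N$ in the representation theorem.

*Remark 2:* At $r=1$, the one-bit bound yields the hashing exponent $\Delta-1$; see (13) with $\alpha=\infty$. The last term of (1) is exactly what can be gained by choosing the codebook. At $\Delta=1$, the exponent rises from 0 to $\frac12\log\frac43$.

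*Remark 3:* For the lattice code, $|C|$ is a power of 2, so $v$ can be a bijection. Then $F$ has full rank with probability tending to 1, and some full-rank matrix attains the exponent of Theorem 2 with $W$ exactly uniform. Both $E(\delta)$ and $\bar E(\delta)$ are asymptotic to $2\ln2\,(\delta-\frac12)^2$ as $\delta\downarrow\frac12$. Near the threshold, linear hashing is therefore optimal to leading order among all hash functions. We do not determine the best exponent of an individual hash function at a fixed $\delta>1/2$.

*Remark 4:* Theorem 1 needs some relation between the inputs. Gaussian inputs of powers $\theta P$ and $P$ both carry one degree of freedom, yet give $L_1\le\frac N2\log(1+\theta)$.

## VI. PROOF OF THEOREM 1

We first show that a projected input is smooth at some scale. Throughout, $P$ is fixed while $N\to\infty$, and $X'$ is an independent copy of $X$.

*Lemma 4:* Let $X$ be an $(r,P)$ input, and fix $\tau\ge1$. Put $\mu(x)=\Pr(\|x-X'\|^2\le2N\tau)$ and $\kappa=16e^8$. With probability tending to 1,

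$$\mu(X)\le2^{-NR}(\kappa\tau)^{N/2}.$$

*Proof:* Let $\tilde u$ be the density of $X'+\sqrt\tau Z$. The ratio $\tilde u(X+Z)/u(X+Z)$ has mean 1. By Markov's inequality and (5), with probability tending to 1,

$$\tilde u(X+Z)\le2^Nu(X+Z)\le2^{2N-NR}(2\pi)^{-N/2}\quad\text{and}\quad\|Z\|^2\le2N.$$

On this event, every point within $\sqrt{2N\tau}$ of $X$ is within $2\sqrt{2N\tau}$ of $X+Z$. Hence $\tilde u(X+Z)\ge\mu(X)(2\pi\tau)^{-N/2}e^{-4N}$. Comparing the two bounds proves the lemma. ∎

Let $G$ be a $k\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Define

$$\Phi(t)=h(GX+\sqrt tZ\,|\,G),\qquad\psi_t(x)=\mathbb E\big(2t+\|x-X'\|^2/N\big)^{-k/2}.$$

*Lemma 5:* If $\mathbb E\|X\|^2\le NP$ and $t\ge1$, then

$$0\le\Phi(t)-\tfrac k2\log2\pi+\mathbb E\log\psi_t(X)\le\tfrac k2\log2e+2\log\big(3+\log(1+P)\big).$$

The proof is in Appendix A.

*Lemma 6:* Let $X$ be an $(r,P)$ input and $1\le\tau\le P$. If $k\ge2$ and $k\log P\le N(2R-\log\kappa\tau)$, then

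$$\Phi(\tau)-\Phi(1)\le3k+o(N).$$

*Proof:* If $\|x-x'\|^2>2N\tau$, then $2\tau+\|x-x'\|^2/N\le2(2+\|x-x'\|^2/N)$. Therefore

$$\psi_1(x)\le2^{-k/2}\mu(x)+2^{k/2}\psi_\tau(x).$$

Put $\beta(x)=\mathbb E\|x-X'\|^2/N$, so that $\mathbb E\beta(X)\le2P$. Jensen's inequality gives $\psi_\tau(x)\ge(2\tau+\beta(x))^{-k/2}$. Whenever $\mu(x)\le P^{-k/2}$, it follows that

$$\frac{\psi_1(x)}{\psi_\tau(x)}\le2^{k/2}+\Big(\frac{2\tau+\beta(x)}{2P}\Big)^{k/2}\le\Big(3+\frac{\beta(x)}{2P}\Big)^{k/2}.$$

By Lemma 4 and the condition on $k$, this applies to $X$ with probability tending to 1. For every $x$, the ratio is at most $\tau^{k/2}$. Thus $\mathbb E\log(\psi_1(X)/\psi_\tau(X))\le k+o(N)$. Now apply Lemma 5, noting that $\frac12\log2e<2$. ∎

We next construct the coupling on which all our converses rest. Put $\tilde X_i=X_i$ for $i<K$ and $\tilde X_K=X_K+\sigma Z_e$, so that $Y=\sum_i\tilde X_i$. In the uniform codebook setting, the entropies of $Y$ and $\tilde X_K$ below are discrete.

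*Lemma 7:* Assume a common input with $\sigma>0$, or uniform codebooks. Let $P\ge P_0$ and $1\le a<K$. For large $N$, there is a coupling $Q$ of $\tilde X_1,\dots,\tilde X_K$ such that

$$h_Q(Y)-h(\tilde X_K)\ge N\big(rA(a)-\epsilon_P\big)-o(N),\tag{7}$$

$$D(Q\|Q_0)\le NrB(a),\tag{8}$$

and, for every event $\mathcal E$,

$$Q(\mathcal E)\ge N^{-1/2}\quad\Longrightarrow\quad Q_0(\mathcal E)\ge2^{-NrB(a)-o(N)}.\tag{9}$$

*Proof:* **Choice of a projection and a scale.** Set

$$\lambda=\log P,\qquad J=\Big\lceil\sqrt{\log P/\log\log P}\Big\rceil,\qquad\tau_j=\lambda^{2j}\quad(0\le j\le J).$$

Then $\log\tau_J=O(\sqrt{\log P\log\log P})$, so $\tau_J\le P$ for large $P$.

If $2R\le\log\kappa\tau_J$, then $r\log K\le\epsilon_P$ for a suitable $c$, and $Q=Q_0$ satisfies the lemma. Otherwise, let

$$k=\Big\lfloor\frac{N(2R-\log\kappa\tau_J)}{\log P}\Big\rfloor.$$

Then $k\to\infty$, $k\le rN$, and $rN-k\le O(N\sqrt{\log\log P/\log P})+1$.

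For a fixed $k\times N$ matrix $g$, write $h_i(t)=h(gX_i+\sqrt tZ)$ and

$$\Gamma(g,j)=\frac1K\sum_{i=1}^K\big[h_i(\tau_j)-h_i(\tau_{j-1})\big]+\frac{\sigma^2\log e}{2\tau_j}\operatorname{tr}(gg^{\mathsf T}).$$

Average this over $g=G$ and $j\in\{1,\dots,J\}$. The entropy differences telescope, and $\mathbb E\operatorname{tr}(GG^{\mathsf T})=k$. By Lemma 6, we can fix $g$ and $j$ such that

$$\Gamma(g,j)\le3k/J+\sigma^2k/\lambda^2+o(N).\tag{10}$$

We may assume that $h_K(\tau_j)=\min_ih_i(\tau_j)$. With a common input, these entropies are equal. With uniform codebooks, we can relabel the users, because (7)–(9) are then symmetric in them.

**Construction.** Let $U_i=g\tilde X_i+N_i$, where $N_i$ is independent Gaussian noise. Its variance per coordinate is $\tau_{j-1}$ for $i<K$ and $\tau_j$ for $i=K$. We have

$$h(U_K)-h_K(\tau_j)=I(Z_e;U_K)\le\tfrac12\log\det\big(I+\sigma^2gg^{\mathsf T}/\tau_j\big)\le\frac{\sigma^2\log e}{2\tau_j}\operatorname{tr}(gg^{\mathsf T}).$$

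Each $h_i$ is nondecreasing, so this implies

$$h(U_K)-\frac1K\sum_ih(U_i)\le\Gamma(g,j).\tag{11}$$

Couple $U_1,\dots,U_K$ by Lemma 2. Given these vectors, draw the $\tilde X_i$ independently, each from its original conditional law given $U_i$. Set $N_i=U_i-g\tilde X_i$, and call the resulting law $Q$. Each pair $(\tilde X_i,N_i)$ keeps its original law.

**Cost of the coupling.** On the space of all the $\tilde X_i$ and $U_i$, the ratio $dQ/dQ_0$ is the likelihood ratio of Lemma 2. Its logarithm has mean $kB(a)$ under $Q$, so data processing gives (8). By Chebyshev's inequality, this logarithm exceeds $kB(a)+N^{4/5}$ with $Q$-probability $O(N^{-3/5})$. Hence $Q(\mathcal E)\ge N^{-1/2}$ implies

$$Q_0(\mathcal E)\ge\tfrac12N^{-1/2}\,2^{-kB(a)-N^{4/5}},$$

which proves (9).

**Entropy of the sum.** Work under $Q$. Put $U=\sum_iU_i$ and $\bar N=\sum_iN_i$, so that $U=gY+\bar N$. Then

$$I(Y;U)=h(U)-h(\bar N|Y)\ge h(U)-h(\bar N).$$

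Conditional independence gives

$$h(Y|U)\ge h(Y|U_1,\dots,U_K,V)=h(\tilde X_K|U_K)=h(\tilde X_K)-h(U_K)+h(N_K).$$

The $N_i$ are dependent, but Minkowski's inequality gives $\mathbb E\|\bar N\|^2\le k\tau_j(1+K/\lambda)^2$. Thus $h(\bar N)\le h(N_K)+k\log(1+K/\lambda)$.

Adding the bounds on $I(Y;U)$ and $h(Y|U)$, and then using (4) and (11), we obtain

$$h_Q(Y)-h(\tilde X_K)\ge h(U)-h(U_K)-k\log(1+K/\lambda)\ge kA(a)-\Gamma(g,j)-k\log(1+K/\lambda).$$

Since $0\le A(a)\le\log K$, the bounds on $k$ and (10) give (7) for a suitable $c=c(K,\sigma)$. ∎

**Proof of part 1.** For $1<\alpha<\infty$, apply Lemma 1 to the coupling of Lemma 7 with $a=a_\alpha$. This gives

$$L_\alpha\ge Nr\Big(A(a_\alpha)-\frac{B(a_\alpha)}{\alpha-1}\Big)-N\epsilon_P-o(N)=N(rc_\alpha-\epsilon_P)-o(N).$$

For $\alpha=1$, take $a=1$. Then $Q=Q_0$ by (8), and the left side of (7) is $L_1$. The case $\alpha=\infty$ follows by monotonicity. A common input with $\sigma=0$ reduces to $\sigma=1$ by data processing.

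**Proof of part 2.** Use the code of Section III in $d=\lceil rN\rceil$ coordinates, with zeros in the others. Let $q$ be the largest power of 2 with $q^2\le P/3$. Then $\log q>\frac12\log P-2$, and $q^2\varrho^2\le NP$ for large $N$. Lattice decoding is reliable, so this is an $(r,P)$ code.

By data processing, it suffices to take $\sigma=0$. Let $Q$ give $S$ a law proportional to $\Pr(S=s)^{1/\alpha}$, and keep the conditional law of the inputs given $S$. Direct substitution shows that

$$H_{1/\alpha}(S)=H_Q(S)-\frac{D(Q\|Q_0)}{\alpha-1}.$$

By (2) and Lemma 3,

$$L_\alpha\le d\Big(c_\alpha+\eta+\frac{K\eta}{\alpha-1}\Big)+o(N),$$

uniformly for $\alpha\ge\alpha_0:=1+P^{-1/2}$. Since $\eta=O(1/P)$, the error terms are $O(P^{-1/2})$ per channel use. For $\alpha<\alpha_0$, use $L_\alpha\le L_{\alpha_0}$ and $c_{\alpha_0}=c_\alpha+O(P^{-1/2})$. ∎

**Proof of Corollary 1.** Put $r=2I(X;X+Z)/(N\log(1+P))\le1$; the case $r=0$ is trivial. By the law of large numbers, the blocks of $n$ independent copies of $X$ form an $(r,P)$ input. Apply Theorem 1 and the additivity of $I_\alpha$. ∎

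## VII. PROOFS OF THEOREMS 2 AND 3

We begin with a two-sided form of the leftover hash lemma.

*Lemma 8:* Let $\xi$ be uniform on $n$ distinct binary vectors. Let $F$ be an independent uniform binary matrix with $b\ge1$ rows, and put $M=2^b$. Then

$$\tfrac16\min(1,M/n)\le b-H(F\xi|F)\le\log(1+M/n).$$

*Proof:* The upper bound is [23, Theorem 3]. For the lower bound, add an independent uniform offset to the hash value and condition on it. This leaves the entropy unchanged. It also makes the images of any three distinct vectors independent and uniform.

Let $1+\theta$ be $M/n$ times the number of vectors mapped to zero. By symmetry,

$$b-H(F\xi|F)=\mathbb E(1+\theta)\log(1+\theta).$$

Three-wise independence gives

$$\mathbb E\theta=0,\qquad\mathbb E\theta^2=\gamma:=\frac{M-1}n,\qquad\mathbb E\theta^3=\frac{(M-1)(M-2)}{n^2}\le\gamma^2.$$

For $\theta\ge-1$, we have the standard inequality $(1+\theta)\ln(1+\theta)-\theta\ge\theta^2/(2+2\theta/3)$. The Cauchy–Schwarz inequality then gives

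$$\mathbb E(1+\theta)\ln(1+\theta)\ge\frac{(\mathbb E\theta^2)^2}{2\mathbb E\theta^2+\frac23\mathbb E\theta^3}\ge\frac{\gamma}{2+2\gamma/3}\ge\tfrac38\min(1,\gamma).$$

Finally, $\gamma\ge M/(2n)$. ∎

For a threshold $t$, let $\mathcal T_t=\{s\in C_1+C_2:\ell(s)\le t\}$. By the definition of $\ell$,

$$\Pi(t):=\mathbb E\min\big(1,2^{\ell(S)-t}\big)=\Pr(\ell(S)>t)+\frac{|\mathcal T_t|}{2^t|C|}.\tag{12}$$

*Lemma 9:* Let $K=2$, assume uniform codebooks, and fix $a\in[1,2)$. For all large $N$ and every $t$, at least one of the following holds:

1. $\Pr(\ell(S)>t)\ge2^{-NrB(a)-o(N)}$.
2. $|\mathcal T_t|\ge|C|\,2^{N(rA(a)-\epsilon_P)-o(N)}$.

*Proof:* Take $Q$ from Lemma 7. If $Q(S\notin\mathcal T_t)\ge N^{-1/2}$, then (9) gives the first statement. Otherwise,

$$H_Q(S)\le1+\log|\mathcal T_t|+2N^{-1/2}\log|C|.$$

Since $\log|C|=O(N)$, inequality (7) gives the second statement. ∎

**Proof of Theorem 2.** Put $t=\log|C|-b=N\Delta+O(1)$. Given $S=s$, the codeword $X_1$ is uniform on $|C|2^{-\ell(s)}$ points. Write

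$$I(W;S|F)=\big[b-H(W|S,F)\big]-\big[b-H(W|F)\big].$$

Apply Lemma 8 to the first bracket for each $s$, and to the second bracket directly. Using also $b=O(N)$, we get

$$\tfrac16\Pi(t)-2^{1-t}\le I(W;S|F)\le O(N)\,\Pi(t).$$

For $\delta>1/2$, choose $\alpha=2^{2\delta}-1$ and $a=a_\alpha=2-2^{1-2\delta}$. Substitution gives

$$A(a)+B(a)=\delta,\qquad B(a)=E(\delta),\qquad(1-1/\alpha)(\delta-c_\alpha)=E(\delta).$$

For $\delta\le1/2$, choose $a=1$. In both cases, $B(a)=E(\delta)$ and $\delta-A(a)\le E(\delta)$.

By (12), either alternative of Lemma 9 now gives

$$\Pi(t)\ge2^{-N(rE(\delta)+\epsilon_P)-o(N)}.$$

Since $E(\delta)<\delta$, the term $2^{1-t}$ is negligible in comparison once $P$ is large. This proves the converse.

For achievability, $\min(1,x)\le x^{1-1/\alpha}$ and (2) give

$$\Pi(t)\le2^{(1-1/\alpha)(L_\alpha-t)}.\tag{13}$$

If $\delta>1/2$, use the chosen $\alpha$ and part 2 of Theorem 1. If $\delta\le1/2$, the bound $\Pi(t)\le1$ suffices. ∎

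**Proof of Theorem 3.** Let $W$ take $M$ values. We have $H(X_1|W)=\log(|C|/M)\le N\Delta$, and hence $I(W;S)\ge L_1-N\Delta$. Part 1 follows from Theorem 1.

For part 2, put $t=N\Delta+1$. If $\ell(s)>t$, then $X_1$, and hence $W$, has fewer than $M/2$ possible values given $S=s$. Therefore

$$I(W;S)=\log M-H(W|S)\ge\Pr(\ell(S)>t).$$

Choose $a$ so that $rA(a)=\Delta+2\epsilon_P$. For large $P$, it lies in $[1,2)$, and it tends to $2^{2\delta-1}$ as $P\to\infty$. Equation (12) gives $|\mathcal T_t|\le2^t|C|$, which excludes the second alternative of Lemma 9 for large $N$. The first alternative gives an exponent of at most $rB(a)$, and $B(a)\to\bar E(\delta)$. ∎

## VIII. CONCLUSION

For users with a common input, we found the least high-SNR leakage of a real sum at every Rényi order from 1 to $\infty$. For uniform codebooks and a noiseless eavesdropper, we found the best high-SNR exponent of random linear hashing. Both converses come from one coupling of the users, and nested lattice codes meet both. The least leakage at a fixed SNR, and the best exponent of an individual hash function away from the threshold, are not determined here.

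## APPENDIX A
## PROOF OF LEMMA 5

Put $v(x,x')=2t+\|x-x'\|^2/N$. Given $G$, the density of $GX+\sqrt tZ$ is $u_G(y)=\mathbb E_{X'}\varphi_t(y-GX')$. For fixed $x$ and $x'$, the vector $G(x-x')+\sqrt tZ$ is Gaussian with variance $v(x,x')-t$ per coordinate. Hence

$$\mathbb E_{G,Z}\,u_G(Gx+\sqrt tZ)=(2\pi)^{-k/2}\psi_t(x).$$

Jensen's inequality, applied for each $x$, proves the lower bound.

For the upper bound, let $p_j=1/((j+1)(j+2))$ and $v_j=2^{j+1}t$ for $j\ge0$. Define the probability density

$$f_G(y)=\sum_{j\ge0}p_j\,\mathbb E_{X'}\varphi_{v_j}(y-GX').$$

Then $\Phi(t)\le-\mathbb E\log f_G(GX+\sqrt tZ)$.

Fix $x$. For each $x'$, write $v=v(x,x')$, and keep only the index $j=\lceil\log(v/2t)\rceil$, for which $v\le v_j<2v$. Let $\nu_x$ be the probability law with density $v^{-k/2}/\psi_t(x)$ relative to the law of $X'$. We obtain

$$f_G(y)\ge(4\pi)^{-k/2}\psi_t(x)\int p_j\,e^{-\|y-Gx'\|^2/(2v)}\,\nu_x(dx').$$

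For $y=Gx+\sqrt tZ$, we have $\mathbb E_{G,Z}\|y-Gx'\|^2\le kv$. Jensen's inequality therefore gives

$$-\mathbb E_{G,Z}\log f_G(Gx+\sqrt tZ)\le\tfrac k2\log4\pi e-\log\psi_t(x)+\int\log(1/p_j)\,d\nu_x.$$

The last integrand is nondecreasing in $v$, while the density of $\nu_x$ is decreasing in $v$. By Chebyshev's association inequality, replacing $\nu_x$ with the law of $X'$ does not decrease the integral.

Now average over $x=X$. Since $\mathbb E\|X-X'\|^2\le2NP$ and $t\ge1$, we have $\mathbb Ej\le1+\log(1+P)$. The last term is thus at most $2\log(2+\mathbb Ej)\le2\log(3+\log(1+P))$. ∎

## REFERENCES

[1] X. He and A. Yener, "Interference channels with strong secrecy," arXiv:0910.2502, 2009.

[2] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[3] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

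[4] Z. Ren, J. Goseling, J. H. Weber, and M. Gastpar, "Secure transmission on the two-hop relay channel with scaled compute-and-forward," arXiv:1509.04075.

[5] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392.

[6] M. Hayashi, T. Wadayama, and A. Vazquez-Castro, "Secure computation-and-forward with linear codes," arXiv:1804.10729.

[7] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] M. Bastani Parizi, E. Telatar, and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," arXiv:1601.04276.

[9] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[10] H. Wang, "Sharp high-entropy bounds for sums of independent discrete random variables," arXiv:2609.21459.

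[11] M. Fradelizi, L. Gavalakis, and M. Rapaport, "On the monotonicity of discrete entropy for log-concave random vectors on $\mathbb Z^d$," arXiv:2401.15462.

[12] "Quantitative stability for Tao's entropy power inequality in $\mathbb Z^d$," arXiv:2612.09028.

[13] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[14] L. Wang and M. Madiman, "Beyond the entropy power inequality, via rearrangements," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] E. Aras and T. A. Courtade, "Entropy inequalities and Gaussian comparisons," arXiv:2206.14182.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[17] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

[18] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

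[19] S. J. Szarek and D. Voiculescu, "Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality," *Commun. Math. Phys.*, vol. 178, 1996.

[20] S. Verdú, "$\alpha$-mutual information," in *Information Theory and Applications Workshop*, 2015.

[21] U. Erez, S. Litsyn, and R. Zamir, "Lattices which are good for (almost) everything," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[22] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[23] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.
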